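\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\Alt}{\mathbf{Alt}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Ld}{\mathbf{L}_{d}}
\newcommand{\FOR}{\mathbf{FOR}}
\newcommand{\VAL}{\mathbf{VAL}}
\newcommand{\for}{\mathbf{for}}
\newcommand{\lit}{\mathbf{lit}}
\newcommand{\Cd}{\mathcal{C}^{d}_{det}}
\newcommand{\GCd}{\mathcal{GC}^{d}_{det}}

\title{About most general unifiers in the modal logics $\Alt_{1}+\square^{d}\bot$: a short proof of unitarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unifier of a formula is a substitution that turns it into a theorem of a given logic.
The logic is unitary when each formula having a unifier has a most general one.
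Balbiani, Gencer, Rostamigiv and Tinchev showed that the modal logic $\Alt_{1}+\square^{d}\bot$ is unitary for elementary unification whenever $d\geq2$.
We give a short and direct proof of their theorem.
Valuations are read as words of bits, and a most general unifier is obtained by copying a word from left to right, flipping a bit only when the formula forces it.
One more paragraph shows that these logics are also unitary for unification with constants.
\end{abstract}

\section{Introduction}

Given a propositional logic, a \emph{unifier} of a formula $\varphi$ is a substitution $\sigma$ for which $\sigma(\varphi)$ is a theorem.
A set of unifiers of $\varphi$ is \emph{complete} when every unifier of $\varphi$ is an instance of one of its members, up to provable equivalence.
Unifiable formulas are classified as unitary, finitary, infinitary or nullary, according to whether they have a minimal complete set with one element, with finitely many but more than one, with infinitely many, or no such set at all~\cite{BG11}.
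The unitary case is the most favourable one.
There, a single substitution describes all the unifiers of $\varphi$, and so determines which inference rules with premise $\varphi$ are admissible.

Unification is \emph{elementary} when substitutions may act on every variable, and \emph{with constants} when some variables must be left in place.
For elementary unification, Boolean logic is unitary~\cite{MN89}, $\mathbf{K4}$ and $\mathbf{S4}$ are finitary~\cite{Ghi00}, and $\K$ is nullary~\cite{Jer15}.
The logic $\Alt_{1}$ of deterministic frames is nullary too~\cite{BT16}.
Bounding the depth changes the picture.
Balbiani, Gencer, Rostamigiv and Tinchev proved that $\Alt_{1}+\square^{d}\bot$ is unitary for all $d\geq2$~\cite[Proposition~7.7]{BGRT20}; see also~\cite{BGRT23}, where $\K+\square^{d}\bot$ is shown to be finitary.

The proof in~\cite{BGRT20} is indirect and has three steps.
First, unification is shown to be filtering, in the sense of~\cite{GS04}, so that unifiable formulas are unitary or nullary.
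Second, every unifier of a formula in $n$ variables is shown to be an instance of a unifier in $n$ variables.
This is the long step: it rests on a surjective morphism between sets of chains, built level by level by counting arguments.
Third, local tabularity excludes the nullary case.
Two later works are closely related.
Dzik, Kost and Wojtylak~\cite{DKW22} characterize the locally tabular modal logics with finitary or unitary unification by means of maps between Kripke models.
Lukashov~\cite{Luk26} simplifies the proof for $\K+\square^{d}\bot$ by adapting Ghilardi's method~\cite{Ghi00}: he characterizes projective formulas by an extension property, using iterated compositions of substitutions, and then builds finite projective approximations.

In this paper, we write down a most general unifier in $\Alt_{1}+\square^{d}\bot$ directly.
The logic is determined by a single path with $d$ points.
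A valuation on this path, read from the dead end onwards, is a word of bits.
Every nonempty set of words of the same length is the image of a retraction computed from left to right (Proposition~\ref{p:retraction}).
Every map on valuations computed from left to right comes from a substitution (Proposition~\ref{p:definable}).
The retraction onto the models of $\varphi$ is then a most general unifier of $\varphi$ (Proposition~\ref{p:main}).
The argument needs no filtering, no counting, no reduction of the number of variables and no theory of projective formulas.
The only result quoted is the canonical model theorem.
The same retraction handles constants (Proposition~\ref{p:constants}), which answers the part of Question~2 in the conclusion of~\cite{BGRT20} that concerns $\Alt_{1}+\square^{d}\bot$.

The ingredients, taken separately, are known.
Reading a substitution as a map on models is the technique of Ghilardi~\cite{Ghi00}, and the idea of repairing a model from its final points backwards underlies both~\cite{Ghi00} and~\cite{Luk26}.
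The formulas describing chains in Section~\ref{s:frames} are the usual characteristic formulas, and they appear in~\cite{BGRT20}.
The retraction is a semantic form of Boole's method of successive eliminations~\cite{MN89,Rud74}.
It is also the nearest-point map behind the generalized cofactor of Boolean functions~\cite{CM90,TSLBS90}.
Our contribution is the observation that, on a bounded path, this retraction is a modal substitution, and that this suffices for the theorem.

\section{Preliminaries}

This section contains the only combinatorial fact that we need.
Let $m\geq1$ and let $S\subseteq\{0,1\}^{m}$ be nonempty.
An \emph{$S$-prefix} is an initial segment, possibly empty and possibly total, of a word in $S$.
Define $r_{S}:\{0,1\}^{m}\to\{0,1\}^{m}$ by $r_{S}(b_{1}\ldots b_{m})=a_{1}\ldots a_{m}$ where, successively for $j=1,\ldots,m$,
\[
a_{j}=\begin{cases}
b_{j}&\text{if $a_{1}\ldots a_{j-1}b_{j}$ is an $S$-prefix,}\\
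1-b_{j}&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{p:retraction}
For all $v\in\{0,1\}^{m}$ and all $j\leq m$,
\begin{enumerate}
\item $r_{S}(v)\in S$,
\item if $v\in S$ then $r_{S}(v)=v$,
\item the first $j$ bits of $r_{S}(v)$ depend only on the first $j$ bits of $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
The empty word is an $S$-prefix, and each $S$-prefix of length less than $m$ can be extended to an $S$-prefix by at least one of the two bits.
By induction, every $a_{1}\ldots a_{j}$ is therefore an $S$-prefix, and $j=m$ gives~(i).
If $v\in S$, all its initial segments are $S$-prefixes, so no bit is ever flipped.
This gives~(ii).
Item~(iii) holds because $a_{j}$ is computed from $a_{1},\ldots,a_{j-1}$ and $b_{j}$.
\end{proof}

\section{Syntax}

Fix $d\geq1$ for the rest of the paper.
For $n\geq1$, we write $\FOR_{n}$ for the set of formulas built from the variables $x_{1},\ldots,x_{n}$ with $\bot$, $\neg$, $\vee$ and $\square$.
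The other connectives, including $\lozenge$, are the usual abbreviations, and an empty disjunction is $\bot$.
We put $x_{i}^{1}=x_{i}$ and $x_{i}^{0}=\neg x_{i}$, and $\square^{d}$ stands for $d$ consecutive boxes.
We abbreviate by $\Ld$ the logic $\Alt_{1}+\square^{d}\bot$, that is, the smallest normal modal logic containing $\lozenge x_{1}\to\square x_{1}$ and $\square^{d}\bot$.

\section{Semantics}

A frame $(W,R)$ is \emph{deterministic} if each point has at most one successor, and \emph{$d$-bounded} if it contains no sequence $s_{0}Rs_{1}R\ldots Rs_{d}$.
As in~\cite{BGRT20}, $\Cd$ is the class of frames with both properties, and $\GCd$ is its subclass of frames $0\to1\to\cdots\to e$ with $e<d$.
We shall work on the single frame
\[
d\to d-1\to\cdots\to1 .
\]
Below, $s$ and $t$ range over its points $1,\ldots,d$.

Let $n\geq1$.
A valuation of $x_{1},\ldots,x_{n}$ on this frame is a word in $\VAL_{n}=\{0,1\}^{nd}$, divided into $d$ consecutive blocks of $n$ bits.
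The $i$-th bit of the $s$-th block of $v$, written $v(s,i)$, is the value of $x_{i}$ at $s$.
We write $v|s$ for the word formed by the first $s$ blocks of $v$.
Satisfaction has the usual Boolean clauses, together with
\begin{itemize}
\item $v,s\models x_{i}$ iff $v(s,i)=1$,
\item $v,s\models\square\varphi$ iff $s=1$ or $v,s-1\models\varphi$.
\end{itemize}
In particular, whether $v,s\models\varphi$ depends only on $v|s$.
We write $v\models\varphi$ when $v,s\models\varphi$ for all $s$.
The following completeness result is routine; a proof is included in the Appendix.

\begin{proposition}\label{p:complete}
For $\varphi\in\FOR_{n}$, these four statements are equivalent:
\begin{enumerate}
\item $\varphi\in\Ld$,
\item $\varphi$ is valid in $\Cd$,
\item $\varphi$ is valid in $\GCd$,
\item $v\models\varphi$ for all $v\in\VAL_{n}$.
\end{enumerate}
\end{proposition}

\section{Unification}

Let $n\geq1$.
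An \emph{$n$-substitution} is a map $\sigma:\FOR_{n}\to\FOR_{k}$, for some $k\geq1$, that commutes with the connectives.
It is a \emph{unifier} of $\varphi\in\FOR_{n}$ if $\sigma(\varphi)\in\Ld$.
An $n$-substitution $\tau:\FOR_{n}\to\FOR_{l}$ is \emph{more general} than $\sigma$ if some $l$-substitution $\upsilon$ satisfies $\upsilon(\tau(x_{i}))\leftrightarrow\sigma(x_{i})\in\Ld$ for all $i\leq n$.
A unifiable formula is \emph{unitary} if one of its unifiers is more general than all of them; this unifier then forms by itself a minimal complete set.
By Proposition~\ref{p:complete}, these notions do not change if membership in $\Ld$ is replaced by validity in $\Cd$ or in $\GCd$, as it is in~\cite{BGRT20}.

Each substitution $\sigma:\FOR_{n}\to\FOR_{k}$ induces a map $\sigma^{*}:\VAL_{k}\to\VAL_{n}$, given by
\[
\sigma^{*}(w)(s,i)=1\quad\text{iff}\quad w,s\models\sigma(x_{i}).
\]

\begin{proposition}\label{p:substitution}
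For all substitutions $\sigma:\FOR_{n}\to\FOR_{k}$ and all $\varphi\in\FOR_{n}$,
\begin{enumerate}
\item $w,s\models\sigma(\varphi)$ iff $\sigma^{*}(w),s\models\varphi$, for all $w\in\VAL_{k}$ and all $s$,
\item $\sigma$ is a unifier of $\varphi$ iff $\sigma^{*}(w)\models\varphi$ for all $w\in\VAL_{k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item~(i) is proved by induction on $\varphi$.
For variables it is the definition of $\sigma^{*}$, and the other cases hold because $\sigma$ commutes with the connectives and both sides are evaluated on the same frame.
Item~(ii) follows from~(i) and Proposition~\ref{p:complete}.
\end{proof}

\section{About bounded deterministic frames}\label{s:frames}

Let $n\geq1$.
A point $s$ sees exactly the first $s$ blocks of a valuation, and one formula can describe them.
For $v\in\VAL_{n}$, put $\lit(v,s)=x_{1}^{v(s,1)}\wedge\cdots\wedge x_{n}^{v(s,n)}$ and
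\begin{itemize}
\item $\for(v,1)=\lit(v,1)\wedge\square\bot$,
\item $\for(v,s)=\lit(v,s)\wedge\lozenge\for(v,s-1)$ if $s\geq2$.
\end{itemize}
The formula $\square\bot$ holds only at $1$, and $\lozenge\psi$ holds at $t$ exactly when $t\geq2$ and $\psi$ holds at $t-1$.
So, by induction on $s$, for all $u\in\VAL_{n}$ and all $t$,
\begin{equation}\label{e:for}
u,t\models\for(v,s)\quad\text{iff}\quad t=s\text{ and }u|s=v|s .
\end{equation}

\begin{proposition}\label{p:definable}
Let $f:\VAL_{n}\to\VAL_{n}$ be such that $u|s=v|s$ always implies $f(u)|s=f(v)|s$.
Then $f=\varepsilon^{*}$ for some substitution $\varepsilon:\FOR_{n}\to\FOR_{n}$.
\end{proposition}

\begin{proof}
For $i\leq n$, put
\[
\varepsilon(x_{i})=\bigvee\{\for(v,s):\ v\in\VAL_{n},\ 1\leq s\leq d,\ f(v)(s,i)=1\}.
\]
By~\eqref{e:for}, $u,t\models\varepsilon(x_{i})$ iff $f(v)(t,i)=1$ for some $v$ with $v|t=u|t$.
By the hypothesis on $f$, this is equivalent to $f(u)(t,i)=1$.
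\end{proof}

\section{Main result}

Let $n\geq1$.
We can now prove the theorem of~\cite{BGRT20}, with an explicit most general unifier.

\begin{proposition}\label{p:main}
Every unifiable $\varphi\in\FOR_{n}$ has a unifier $\varepsilon:\FOR_{n}\to\FOR_{n}$ such that, for all unifiers $\sigma$ of $\varphi$ and all $i\leq n$,
\[
\sigma(\varepsilon(x_{i}))\leftrightarrow\sigma(x_{i})\in\Ld .
\]
Consequently, for all $d\geq1$ and $n\geq1$, every unifiable formula in $\FOR_{n}$ is unitary in $\Alt_{1}+\square^{d}\bot$, and equivalently over $\Cd$ and over $\GCd$.
\end{proposition}

\begin{proof}
Let $S=\{v\in\VAL_{n}:\ v\models\varphi\}$.
By Proposition~\ref{p:substitution}(ii), an $n$-substitution $\sigma$ unifies $\varphi$ iff $\sigma^{*}$ takes all its values in $S$.
In particular, $S$ is nonempty.
By Propositions~\ref{p:retraction}(iii) and~\ref{p:definable}, there is a substitution $\varepsilon:\FOR_{n}\to\FOR_{n}$ with $\varepsilon^{*}=r_{S}$.
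By Proposition~\ref{p:retraction}(i), $\varepsilon$ unifies $\varphi$.

Let $\sigma:\FOR_{n}\to\FOR_{k}$ be any unifier of $\varphi$ and let $w\in\VAL_{k}$.
Then $\sigma^{*}(w)\in S$, so $\varepsilon^{*}(\sigma^{*}(w))=\sigma^{*}(w)$ by Proposition~\ref{p:retraction}(ii).
Using Proposition~\ref{p:substitution}(i), we get for all $s$ and $i$
\begin{align*}
w,s\models\sigma(\varepsilon(x_{i}))
&\quad\text{iff}\quad\varepsilon^{*}(\sigma^{*}(w)),s\models x_{i}\\
&\quad\text{iff}\quad\sigma^{*}(w),s\models x_{i}
\quad\text{iff}\quad w,s\models\sigma(x_{i}).
\end{align*}
By Proposition~\ref{p:complete}, $\sigma(\varepsilon(x_{i}))\leftrightarrow\sigma(x_{i})\in\Ld$.
Thus $\varepsilon$ is more general than $\sigma$, with $\sigma$ itself as the witness $\upsilon$.
\end{proof}

\begin{example}
Let $d\geq2$, $n=1$ and $\varphi=\square x_{1}$.
Then $S$ consists of the two words whose first $d-1$ bits are $1$.
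The map $r_{S}$ sets these bits to $1$ and copies the last one, so $\varepsilon(x_{1})$ is equivalent to $x_{1}\vee\square^{d-1}\bot$.

This formula $\varphi$ is not projective.
Indeed, every unifier $\sigma$ makes $\sigma(x_{1})$ true at dead ends, whereas $\varphi$ holds in the model with one irreflexive point at which $x_{1}$ is false.
Such short models, which cannot be prolonged to depth $d$ without falsifying $\varphi$, never enter our proof, because $S$ contains only valuations on the full path.
\end{example}

\section{About unification with constants}

Let $n\geq1$ and $0\leq c\leq n$, and regard $x_{1},\ldots,x_{c}$ as constants.
Call a substitution $\sigma:\FOR_{n}\to\FOR_{k}$ \emph{$c$-preserving} if $k\geq c$ and $\sigma(x_{i})=x_{i}$ for all $i\leq c$.
Only such substitutions are now allowed, both as unifiers and as witnesses of generality.
It suffices to change the set $S$ in the previous proof.

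\begin{proposition}\label{p:constants}
If $\varphi\in\FOR_{n}$ has a $c$-preserving unifier, then it has a $c$-preserving unifier $\varepsilon:\FOR_{n}\to\FOR_{n}$ such that $\sigma(\varepsilon(x_{i}))\leftrightarrow\sigma(x_{i})\in\Ld$ for all $c$-preserving unifiers $\sigma$ of $\varphi$ and all $i\leq n$.
Consequently, for all $d\geq1$, $\Alt_{1}+\square^{d}\bot$ is unitary for unification with constants.\footnote{A unifier may mention further constants that do not occur in $\varphi$. This case is covered too: rename those constants into fresh variables, apply the proposition, and substitute them back.}
\end{proposition}

\begin{proof}
Let $S$ be the union of the images of the maps $\sigma^{*}$, for $\sigma$ a $c$-preserving unifier of $\varphi$.
Then $S$ is nonempty, and $v\models\varphi$ for all $v\in S$.
Take $\varepsilon$ with $\varepsilon^{*}=r_{S}$.
Exactly as in Proposition~\ref{p:main}, $\varepsilon$ unifies $\varphi$ and the required equivalences hold.

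It remains to see that $r_{S}$ never flips a bit in a position $(s,i)$ with $i\leq c$.
Let $p$ be the output written before this position, and let $b$ be the input bit there.
As $p$ is an $S$-prefix, it is an initial segment of some $\sigma^{*}(w)$ with $\sigma$ a $c$-preserving unifier.
Let $w'$ be $w$ with the bit $w(s,i)$ set to $b$.
The words $\sigma^{*}(w')$ and $\sigma^{*}(w)$ agree on the blocks before the $s$-th, because $w'$ and $w$ do.
Since $\sigma(x_{j})=x_{j}$ for $j\leq i$, they also agree in the positions $(s,j)$ with $j<i$, and $\sigma^{*}(w')(s,i)=b$.
So $pb$ is an initial segment of $\sigma^{*}(w')\in S$, and $b$ is copied.
Hence, for $i\leq c$, we may redefine $\varepsilon(x_{i})$ to be $x_{i}$ without changing $\varepsilon^{*}$, and this makes $\varepsilon$ $c$-preserving.
\end{proof}

\section{Conclusion}

We have shown that, in $\Alt_{1}+\square^{d}\bot$, one left-to-right retraction of valuations yields a most general unifier of any unifiable formula, with or without constants, and without new variables.
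Two questions are not addressed by this argument.
\begin{description}
\item[1.] The formulas $\varepsilon(x_{i})$ given here may have exponentially many disjuncts in $nd$.
How small can most general unifiers be made?
\item[2.] The retraction starts its work at a dead end.
Does it have a useful counterpart for elementary unification in $\Alt_{1}+\lozenge\top$, whose frames have none (Question~4 of~\cite{BGRT20})?
\end{description}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:complete}]
The two axioms of $\Ld$ are valid in $\Cd$, so (i) implies (ii).
Since $\GCd\subseteq\Cd$, (ii) implies (iii).
The frame $d\to\cdots\to1$ is isomorphic to a member of $\GCd$, so (iii) implies (iv).

For the remaining implication, we use the canonical model theorem~\cite[Section~4.2]{BRV01}: every consistent normal modal logic has a model in which the formulas true at all points are exactly its theorems, and in which any two distinct points disagree on some formula.
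Suppose $\varphi\notin\Ld$, and take such a model for $\Ld$.
Its frame is deterministic, since a point with two successors disagreeing on $\psi$ would refute $\lozenge\psi\to\square\psi$.
It is $d$-bounded, since $\square^{d}\bot$ is true everywhere.
Start at a point refuting $\varphi$ and follow successors.
This gives a sequence $q_{s}Rq_{s-1}R\ldots Rq_{1}$ with $s\leq d$, where $q_{s}$ refutes $\varphi$ and $q_{1}$ has no successor.
Choose $v\in\VAL_{n}$ such that, for all $t\leq s$ and $i\leq n$, $v(t,i)=1$ iff $x_{i}$ is true at $q_{t}$.
By induction on $\psi\in\FOR_{n}$, for all $t\leq s$, we have $v,t\models\psi$ iff $\psi$ is true at $q_{t}$.
Hence $v,s\not\models\varphi$, and (iv) fails.
\end{proof}

\end{document}
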